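# The Price of a False Cutting Plane in Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

We determine the cost of minimizing a regularized convex risk when an adversary corrupts $K$ of the oracle's answers, at positions unknown to the algorithm. Let the risk be $G$-Lipschitz on $\mathbb R^D$, let $\lambda$ be the regularization parameter and $\epsilon$ the accuracy, and put $\kappa=G/\sqrt{\lambda\epsilon}\ge2$. The optimal number of oracle calls is

$$\Theta\Big(D\log(1+\kappa^2/D)+K\min(D,\kappa)\Big).$$

The main tool is a polynomial time cutting plane method that keeps the optimal linear rate and pays only $O(D)$ additional calls per false plane. It does not need to know $K$, and its gap bound holds for non convex risks too. At high accuracy we also find the exact asymptotic price of a corrupted answer for deterministic algorithms: $D+2$ calls. The breakdown point of the problem is therefore $1/(D+2)$.

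## 2. Introduction

This paper concerns the problem

$$\min_{\mathbf w\in\mathbb R^D} f(\mathbf w),\qquad f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+R(\mathbf w), \tag{1}$$

where the risk $R$ is accessed through cutting planes.

For convex risks every plane is a lower bound, and bundle methods certify accuracy $\epsilon$ in $O(\kappa^2)$ iterations (Teo et al., 2007). Do and Artières (2012) carry this gap bound over to non convex risks by altering the planes that cause conflicts. To interpret the gap, they assume that only finitely many planes receive an artificial normal vector. Their assumption raises a quantitative question: how many false planes can a bundle contain, and what does each one cost?

Standard arguments give three bounds.

- Running the center of gravity method (Levin, 1965; Newman, 1965) $K+1$ times costs $O((K+1)D\log\kappa)$ calls.
- Multiplicative weights (Littlestone and Warmuth, 1994) with centerpoint queries cost $O(D^2\log\kappa+DK)$, with no efficient implementation known to us.
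- Subgradient steps cost $O(\kappa^2+K\kappa)$.

In the first two bounds, robustness multiplies the cost of each digit of accuracy. We show that this loss is unnecessary: $O(D\log\kappa+DK)$ calls suffice. We then obtain the optimal complexity in all regimes (Theorem 4.4) and the exact breakdown point (Theorem 4.5).

The closest earlier work is on searching with lies. Rivest et al. (1980) treat binary search, and the threshold $1/3$ of Berlekamp (1964) and Spencer and Winkler (1992) agrees with ours for $D=1$. Paes Leme et al. (2022) replace localization sets by densities, including log-concave ones, in corrupted contextual search. We borrow that idea, but in their problem the direction of a cut is announced before the query, whereas here it is chosen afterwards. Gösgens and Van Parys (2025) obtain sublinear rates for subgradient methods under a budget on the size of the errors.

For non convex risks our gap bound is unconditional, but its interpretation requires a bound on the number of false planes. We do not prove the assumption of Do and Artières for their own algorithm.

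Section 3 gives the notations and algorithms, and Section 4 the analysis.

## 3. Soft Cutting Plane Method (SCPM)

### 3.1 Notations

**Normalization.** Rescaling $\mathbf w$ by $G/\lambda$ and $f$ by $G^2/\lambda$, we assume from now on that $\lambda=G=1$ and $\epsilon=\kappa^{-2}$. Every minimizer $\mathbf w^*$ then lies in the closed unit ball $B$. We write $B(\mathbf z,r)$ for other closed balls and $x_+=\max(x,0)$. Constants in $O(\cdot)$ are absolute.

**Cutting planes.** A call at $\mathbf w_t$ returns a number $\hat R_t$ and a vector $\mathbf a_t$, which define

$$c_t(\mathbf u)=\hat R_t+\langle\mathbf a_t,\mathbf u-\mathbf w_t\rangle,\qquad \hat f_t=\tfrac12\|\mathbf w_t\|^2+\hat R_t,\qquad \mathbf g_t=\mathbf w_t+\mathbf a_t .$$

The answer is *correct* if $\hat R_t=R(\mathbf w_t)$ and $\mathbf a_t\in\partial R(\mathbf w_t)$, and *corrupted* otherwise. We assume $\|\mathbf a_t\|\le1$, since a longer vector is visibly corrupted and can be replaced by $\mathbf 0$. Put

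$$q_t(\mathbf u)=\tfrac12\|\mathbf u\|^2+c_t(\mathbf u)-\hat f_t=\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle+\tfrac12\|\mathbf u-\mathbf w_t\|^2. \tag{2}$$

**Survivors.** Plane $t$ *rejects* $\mathbf u$ if $q_t(\mathbf u)>-\epsilon$. A *survivor* is a point of $B$ rejected by at most $K$ of the planes collected so far.

**Trimmed gap.** For $T>K$, let

$$gap_T^K=\max_{\mathbf u\in B}\ \big[\text{the $(K+1)$-th smallest of } -q_1(\mathbf u),\dots,-q_T(\mathbf u)\big].$$

Thus $gap_T^K<\epsilon$ exactly when no survivor remains. For $K=0$, this quantity is an upper bound on the usual bundle gap.

### 3.2 Algorithm

Algorithm 1 maintains a convex penalty $\Phi_t$ on a convex body $X$. For problem (1) we take $X=B$. Each plane adds a hinge to the penalty, scaled so that no value grows by more than a factor $1+\eta$. The next query is the centroid of a negative power of the penalty. These heavy tails allow a wrongly penalized region to recover.

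**Algorithm 1** SCPM

> **Input:** convex body $X$, $\eta\in(0,1]$
>
> **Initialization:** $\Phi_1=1$ on $X$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. $\mathbf w_t=\int_X\mathbf w\,\Phi_t^{-(D+2)}d\mathbf w\,\big/\int_X\Phi_t^{-(D+2)}d\mathbf w$.
> 2. Obtain $\mathbf g_t$. If it vanishes, use any nonzero vector in steps 3 and 4.
> 3. $h_t=\max_{\mathbf w\in X}\langle\mathbf g_t,\mathbf w-\mathbf w_t\rangle/\Phi_t(\mathbf w)$.
> 4. $\Phi_{t+1}(\mathbf w)=\Phi_t(\mathbf w)+(\eta/h_t)\langle\mathbf g_t,\mathbf w-\mathbf w_t\rangle_+$.

Since $\mathbf w_t$ is interior to $X$, we have $h_t>0$.

Algorithm 2 is intended for $D>\kappa$, and we only count its oracle calls. It runs in phases $j=0,\dots,J$, where

$$r_j=2^{-j},\qquad\gamma_j=r_j^2/64,\qquad J=\min\{j:r_j^2\le\epsilon\}.$$

Phase $j$ is *coarse* if $Dr_j^2\ge1$ and *fine* otherwise. For a call $t$ of phase $j$, put $b_t(\mathbf w)=\langle\mathbf g_t,\mathbf w-\mathbf w_t\rangle/\gamma_j$. Let $I_j$ be the set of calls of phase $j$ other than its last call. With the centers $\mathbf z_i$ chosen by the algorithm, define

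$$X_j=\bigcap_{\text{fine }i\le j}B(\mathbf z_i,2r_i),\qquad \Psi_j=\sum_{\text{fine }i<j}\ \sum_{t\in I_i}(b_t)_+ .$$

**Algorithm 2** PhasedSCPM

> **Input:** $K$, $\epsilon\le1/4$
>
> **Initialization:** $j=0$, $\mathbf z_0=\mathbf 0$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. In a coarse phase, the first query is $\mathbf z_j$. Afterwards $\mathbf w_t$ is the projection of $\mathbf w_{t-1}-\frac29\gamma_j\mathbf g_{t-1}$ on $B(\mathbf z_j,r_j)$.
> 2. In a fine phase, $\mathbf w_t$ is the centroid of the density on $X_j$ proportional to $\exp(-\Psi_j-\sum_s(1+b_s)_+)$, where $s$ ranges over the earlier calls of the phase.
> 3. Call the oracle at $\mathbf w_t$. **Stop** if no survivor remains.
> 4. If $j<J$ and the survivors have diameter at most $r_j/2$, choose a survivor $\mathbf z_{j+1}$ and start phase $j+1$.

## 4. Convergence analysis for SCPM

We first bound the trimmed gap for an arbitrary sequence of answers (Sections 4.2 and 4.3). We then derive the optimal complexity (Section 4.4) and the breakdown point (Section 4.5).

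### 4.1 Assumptions

We always assume A1. Either A2 or A3 turns a small gap into an optimality guarantee.

- **A1:** The risk is $G$-Lipschitz.
- **A2:** The values $\hat R_t$ are exact and, for some global minimizer $\mathbf w^*$, at most $K$ planes are *false*, meaning that $c_t(\mathbf w^*)>R(\mathbf w^*)$.
- **A3:** The risk is convex and at most $K$ answers are corrupted.

A2 allows non convex risks and artificial normal vectors. It constrains the planes at one point only.

Under A3 both values and slopes may be wrong. The oracle sees each query before deciding whether to corrupt the answer and which subgradient to return. Let $N(D,\kappa,K)$ be the least number of calls with which a deterministic algorithm, knowing these parameters, always returns an $\epsilon$-optimal point under A1 and A3. Let $N^{rand}$ be the analogue for randomized algorithms that succeed with probability at least $2/3$.

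### 4.2 Preliminary results

We use two classical facts.

- **Centroid inequality** (Grünbaum, 1960; Lovász and Vempala, 2007). Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.
- **Centerpoint theorem** (Rado, 1946). A measure of finite mass $M$ on $\mathbb R^D$ has a *centerpoint*: every closed halfspace containing that point has mass at least $M/(D+1)$.

**Lemma 4.1** *Under A2, $\min_{t\le T}f(\mathbf w_t)-f(\mathbf w^*)\le gap_T^K$.*

**Proof** At least $K+1$ planes satisfy $-q_t(\mathbf w^*)\le gap_T^K$. One of them is not false, and for that plane (2) gives $f(\mathbf w_t)-f(\mathbf w^*)\le-q_t(\mathbf w^*)$. ■

The next lemma is the key step. Although the update is cautious, it removes a fraction of the mass that does not depend on $D$.

**Lemma 4.2** *In Algorithm 1, let $Z_t=\int_X\Phi_t^{-(D+1)}d\mathbf w$. Then*

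$$\Phi_{t+1}\le(1+\eta)\Phi_t,\qquad Z_{t+1}\le\Big(1-\frac{\eta}{e(1+\eta)}\Big)Z_t .$$

**Proof** The first inequality follows from the definition of $h_t$.

For the second, consider the convex cone $C=\{(s\mathbf w,s):\mathbf w\in X,\ s\ge0\}$ and the function $F_t(s\mathbf w,s)=s\Phi_t(\mathbf w)$ on it. This function is convex and positively homogeneous, hence subadditive. The volume element is $s^D\,ds\,d\mathbf w$, so

$$\int_Ce^{-F_t}=D!\,Z_t .$$

Let $Y$ have the log-concave density proportional to $e^{-F_t}$ on $C$. The same integration gives

$$\mathbb EY=\frac{D+1}{Z_t}\int_X(\mathbf w,1)\,\Phi_t^{-(D+2)}d\mathbf w,$$

which is a multiple of $(\mathbf w_t,1)$. The linear form $\ell(\mathbf y,s)=\langle\mathbf g_t,\mathbf y-s\mathbf w_t\rangle/h_t$ therefore vanishes at $\mathbb EY$. By the centroid inequality, $p=\mathbb P(\ell(Y)>0)\ge1/e$.

By the definition of $h_t$, some $V\in C$ satisfies $F_t(V)=\ell(V)=1$. For $x\ge0$, translation by $xV$ preserves volume and maps $C\cap\{\ell>0\}$ into $C\cap\{\ell>x\}$. By subadditivity it increases $F_t$ by at most $x$. Hence

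$$\mathbb P(\ell(Y)>x)\ge p\,e^{-x}.$$

Since $F_{t+1}=F_t+\eta\ell_+$, we obtain

$$\frac{Z_{t+1}}{Z_t}=\mathbb E\,e^{-\eta\ell(Y)_+}=1-\int_0^\infty\eta e^{-\eta x}\,\mathbb P(\ell(Y)>x)\,dx\le1-\frac{p\eta}{1+\eta}. \tag{3}$$

■

### 4.3 Convergence Rate

Our first theorem is a volume bound for cutting planes that allows false cuts.

**Theorem 4.1** *Run Algorithm 1 for $T$ iterations with arbitrary nonzero vectors $\mathbf g_t$. Let $A\subset X$ have positive volume, and suppose that at most $K$ of the halfspaces $\{\mathbf w:\langle\mathbf g_t,\mathbf w-\mathbf w_t\rangle>0\}$ meet $A$. Then*

$$T\le e(1+\eta)\Big[(D+1)K+\frac1\eta\log\frac{\operatorname{vol}X}{\operatorname{vol}A}\Big].$$

**Proof** At most $K$ updates change the penalty on $A$, so $\Phi_{T+1}\le e^{\eta K}$ there. Lemma 4.2 gives

$$e^{-\eta K(D+1)}\operatorname{vol}A\le Z_{T+1}\le e^{-\eta T/(e(1+\eta))}\operatorname{vol}X .$$

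Taking logarithms proves the claim. ■

**Theorem 4.2** *Whatever the answers, Algorithm 1 with $X=B$ satisfies, for all $T>K\ge0$ simultaneously,*

$$gap_T^K\le4\exp\Big(-\frac\eta D\Big[\frac{T}{e(1+\eta)}-(D+1)K\Big]\Big).$$

**Proof** We have $\|\mathbf g_t\|\le2$, so $-q_t\le2$. Let $\epsilon=gap_T^K\le2$, which we may assume positive, and let $\mathbf u$ be a survivor for this $\epsilon$.

The set $A=(1-\frac\epsilon4)\mathbf u+\frac\epsilon4B$ lies in $B\cap B(\mathbf u,\epsilon/2)$. If plane $t$ does not reject $\mathbf u$, then $\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle\le-\epsilon$. In that case $\mathbf g_t\neq\mathbf 0$ and the corresponding halfspace misses $A$. Apply Theorem 4.1 with $\operatorname{vol}B/\operatorname{vol}A=(4/\epsilon)^D$. ■

By Lemma 4.1, with exact values the best observed objective converges linearly to the global minimum whenever the proportion of false planes stays below a constant smaller than $1/(e(1+\eta)(D+1))$. Their total number may be infinite, and the risk need not be convex.

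**Theorem 4.3** *Whatever the answers, Algorithm 2 reaches $gap_T^K<\epsilon$ after $T=O(D\log(1+\kappa^2/D)+K\kappa)$ calls.*

**Proof** Interrupt the algorithm at any call $T$, no later than its stopping time, and define the sets $I_j$ for this truncated run. It suffices to bound $T$.

During phase $j$, all survivors lie in $B(\mathbf z_i,r_i)$ for every $i\le j$. Queries of phase $i$ lie in $B(\mathbf z_i,2r_i)$ and have norm at most 2, so $\|\mathbf g_t\|\le3$. Consequently, for every call $t$ made so far and every $\mathbf u$ in the convex hull of the survivors,

$$b_t(\mathbf u)\le576/r_j. \tag{4}$$

*A point with a margin.* Suppose $I_j\ne\emptyset$, and consider the moment just after the last call of $I_j$, when the phase has not ended. If $j<J$, there are survivors $\mathbf u,\mathbf u'$ more than $r_j/2$ apart. Let $\mathbf m$ be their midpoint. By (2), a plane rejecting neither satisfies

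$$\langle\mathbf g_t,\mathbf m-\mathbf w_t\rangle\le-\tfrac14\big(\|\mathbf u-\mathbf w_t\|^2+\|\mathbf u'-\mathbf w_t\|^2\big)\le-\tfrac18\|\mathbf u-\mathbf u'\|^2\le-2\gamma_j .$$

If $j=J$, let $\mathbf m$ be any survivor. The planes that do not reject it satisfy the same bound, since $\epsilon\ge2\gamma_J$. In both cases there are at most $2K$ exceptional planes, so (4) gives

$$\Psi_j(\mathbf m)+\sum_{t\in I_j}(2+b_t(\mathbf m))_+\le1156K/r_j. \tag{5}$$

*Coarse phases.* For $t\in I_j$, projection gives

$$\|\mathbf w_{t+1}-\mathbf m\|^2\le\|\mathbf w_t-\mathbf m\|^2+\tfrac49\gamma_j^2\,(1+b_t(\mathbf m)).$$

Summing and using (5), we get $|I_j|\le9216/r_j^2+1156K/r_j$. In these phases $r_j^{-2}\le\min(D,4\kappa^2)$. Together they use $O(\min(D,\kappa^2)+K\kappa)$ calls, which is within the claimed bound.

*One fine phase.* Put

$$U_j=\int_{X_j}e^{-\Psi_j},\qquad W_j=\int_{X_j}\exp\Big(-\Psi_j-\sum_{t\in I_j}(1+b_t)_+\Big).$$

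For the last phase of the run, define $U_{j+1}$ using $X_{j+1}=X_j$.

Each factor $e^{-(1+b_t)_+}$ is at most 1 everywhere, and at most $1/e$ on a halfspace through the current centroid. Since $(1-1/e)/e>1/5$, the centroid inequality gives $W_j\le e^{-|I_j|/5}U_j$.

For a lower bound, evaluate the integrand of $W_j$ at $(\mathbf m+\mathbf w)/2$, where $\mathbf w\in X_j$. We have

$$\Big(1+b_t\Big(\frac{\mathbf m+\mathbf w}2\Big)\Big)_+\le\tfrac12(2+b_t(\mathbf m))_++\tfrac12b_t(\mathbf w)_+ .$$

Convexity of $\Psi_j$, inequality (5) and $\Psi_{j+1}\ge0$ then yield $W_j\ge2^{-D}e^{-578K/r_j}U_{j+1}$. Therefore

$$|I_j|/5\le D\log2+578K/r_j+\log(U_j/U_{j+1}). \tag{6}$$

This also holds when $I_j$ is empty.

*Summing the fine phases.* Fine phases occur only if $D<4\kappa^2$, and there are $O(\log(1+\kappa^2/D))$ of them. Let $M$ be the sum of their $|I_j|$. The first $U_j$ is the volume of a ball of radius less than $2/\sqrt D$, so it is at most $(9/D)^D$.

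Let $\mathbf u$ be a survivor just before call $T$, and let $\sigma=\gamma_J/30$. Since $\sigma\sqrt D\le r_J$, the cube $\mathbf u+[-\sigma,\sigma]^D$ lies in every $X_j$. The mean of $(b_t)_+$ on this cube is at most

$$b_t(\mathbf u)_++3\sigma/\gamma_J=b_t(\mathbf u)_++1/10 .$$

At most $K$ of the numbers $b_t(\mathbf u)$ are positive. By (4) and Jensen's inequality, the last $U_{j+1}$ is at least $(2\sigma)^D\exp(-576K/r_J-M/10)$.

Now sum (6), using $2\sigma>\epsilon/3840$ and $\sum_j1/r_j\le4\kappa$. The logarithms telescope, and

$$M/5\le M/10+O\big(D\log(1+\kappa^2/D)+K\kappa\big).$$

Adding the last call of each phase completes the proof. ■

### 4.4 Optimal Complexity

Two lower bounds account for the two terms of the complexity.

**Lemma 4.3** *For $\kappa\ge2$, $N^{rand}\ge\frac13(K+1)\min(D,\lfloor\kappa/2\rfloor)$.*

**Proof** Let $m=\min(D,\lfloor\kappa/2\rfloor)$. Choose unit vectors $\mathbf v_0,\dots,\mathbf v_m$ with pairwise inner products $-1/m$. Their sum is zero. Define

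$$R_i(\mathbf w)=\max_{j\ne i}\langle\mathbf v_j,\mathbf w\rangle .$$

The corresponding objective has minimizer $\mathbf v_i/m$ and minimum $-1/(2m^2)<-\epsilon$.

Let $\iota(\mathbf w)$ be the first index maximizing $\langle\mathbf v_j,\mathbf w\rangle$ over all $j$. The *standard answer* at $\mathbf w$ is $(\langle\mathbf v_{\iota(\mathbf w)},\mathbf w\rangle,\mathbf v_{\iota(\mathbf w)})$. It is correct for every $R_i$ with $i\ne\iota(\mathbf w)$, and its value is nonnegative. In particular, $\mathbf w$ can be $\epsilon$-optimal for the risk $R_i$ only if $\iota(\mathbf w)=i$.

Choose $i$ uniformly. The oracle gives standard answers until the $(K+1)$-th query of index $i$, and answers correctly from that query on. Fix the algorithm's random seed and consider its run of at most $T$ calls against standard answers only. At most $T/(K+1)$ indices occur more than $K$ times. For every other $i$ the actual run is this run, whose output succeeds for at most one index. Hence

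$$\frac23\le\frac{1+T/(K+1)}{m+1},$$

which gives $T\ge(K+1)m/3$. ■

The second bound adapts the classical one of Nemirovski and Yudin (1983) to problem (1), using the string guessing argument of Braun et al. (2017).

**Lemma 4.4** *If $n\le D$ and $L$ are positive integers with $400\,n\,64^{L-1}<\kappa^2$, then $N^{rand}+1\ge nL/3$, even for $K=0$.*

**Proof** Let $a=8^{1-L}/(20n)$, and draw independent uniform signs $s_{i,l}$ for $i\le n$, $l\le L$. Starting from $x_{i,1}=\beta_1=0$, put

$$x_{i,l+1}=x_{i,l}+a4^{1-l}s_{i,l},\qquad\beta_{l+1}=\beta_l+\tfrac a2\,8^{1-l}.$$

Writing $w^i$ for the coordinates of $\mathbf w$, define

$$\ell_{i,l}(\mathbf w)=2^{1-l}s_{i,l}(x_{i,l}-w^i)-\beta_l,\qquad V_{i,l}(\mathbf w)=2^{1-l}|x_{i,l}-w^i|-\beta_l .$$

The risk $R=\max_{i,l}\ell_{i,l}$ is convex and 1-Lipschitz. Moreover $\ell_{i,l}\le V_{i,l}$, $V_{i,l+1}\le V_{i,l}$ and $V_{i,l}\ge-\beta_L$.

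At the point with coordinates $x_{i,L+1}$, padded with zeros,

$$\ell_{i,l}\le-\beta_l-\tfrac23a8^{1-l}\le-\beta_L-\big(\tfrac23-\tfrac47\big)a8^{1-l},$$

and the regularizer is at most $\frac89na^2$. Hence $\min f\le-\beta_L-64^{1-L}/(400n)$. Every $\epsilon$-optimal point thus satisfies $R<-\beta_L$.

The oracle reveals the signs of each coordinate in increasing order of $l$. At a query, it compares the largest revealed piece $\ell_{i,l}$ with the largest $V_{i,l}$, where in the latter $l$ is the first unrevealed level of coordinate $i$. An empty maximum is $-\infty$. While the latter is larger, it reveals the corresponding sign. When this loop ends, a revealed piece attains $R$ and supplies a correct answer.

Each revealed sign ends the loop with conditional probability at least $1/2$, because one of its two values makes $\ell_{i,l}=V_{i,l}$ at the query. A query therefore reveals at most two signs in expectation. A query with $R<-\beta_L$ leaves no sign unrevealed. Treating the output as query $T+1$, Markov's inequality bounds the success probability by $2(T+1)/(nL)$. ■

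**Theorem 4.4** *There are absolute constants $c,C>0$ such that, for all $D\ge1$, $K\ge0$ and $\kappa\ge2$,*

$$cH\le N^{rand}\le N\le CH,\qquad H=D\log(1+\kappa^2/D)+K\min(D,\kappa).$$

**Proof** *Lower bound.* Lemma 4.3 gives the second term and shows that $N^{rand}\ge1$. The first term is at most $\kappa^2$, so we may assume $\kappa^2>800$. Apply Lemma 4.4 with $n=\min(D,\lfloor\kappa^2/800\rfloor)$ and the largest admissible $L$. Then $L\ge\max(1,\log_{64}(\kappa^2/(400n)))$, so $nL$ is at least a constant times the first term.

*Upper bound.* First reach $gap_T^{2K}<\epsilon$. If $D\le\kappa$, use Algorithm 1 with $\eta=1$ and note that $\log(4\kappa^2)=O(\log(1+\kappa^2/D))$. Otherwise use Algorithm 2 with input $2K$. Both take $O(H)$ calls.

Now at least $2K+1$ planes reject $\mathbf w^*$. At least $K+1$ of them come from correct answers, and by convexity these have $\hat f_t<f(\mathbf w^*)+\epsilon$. The $K+1$ calls with the smallest $\hat f_t$ therefore all report values below this level. It remains to find one whose value is true.

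Examine these calls in turn, counting the original answer as one agreement. Repeat the query until one of two events occurs:

- $K+1$ answers agree with the original value. Return the point.
- The disagreements equal the agreements in number. Discard the call.

A discarded call with $m\ge1$ answers on each side accounts for at least $m$ corrupted answers, and different calls use disjoint sets of answers. So at most $K$ calls are discarded, at a total cost of at most $2K$ queries. Some point is then returned, after at most $2K$ further queries. Its value is true because it was reported $K+1$ times. ■

### 4.5 Breakdown Point

We now find the exact coefficient of $K$ at high accuracy. This requires a form of the centerpoint theorem that disregards the mass near the query.

**Lemma 4.5** *Let $\theta,\rho>0$, $M=\lceil(D+2)/\theta\rceil$ and $\Delta=6M\rho$. Let $\nu$ be a measure on $B$ of mass $D+2$ that gives mass at most 1 to every ball of radius $\Delta/2$. Then there is $\mathbf w\in B$ such that every closed halfspace $S$ containing $\mathbf w$ satisfies $\nu(S\setminus B(\mathbf w,\rho))\ge1-\theta$.*

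**Proof** Let $\mathbf x$ be a centerpoint of $\nu$. The restriction of $\nu$ to the complement of $B(\mathbf x,\Delta/2)$ has mass at least $D+1$. Let $\mathbf x'$ be a centerpoint of this restriction. Both points lie in $B$.

If $\|\mathbf x-\mathbf x'\|\le\Delta/2-\rho$, take $\mathbf w=\mathbf x'$. Otherwise the segment $[\mathbf x,\mathbf x']$ contains the centers of $M$ disjoint balls of radius $\rho$. One of these balls has mass at most $\theta$, and we take its center as $\mathbf w$. Any closed halfspace containing $\mathbf w$ contains $\mathbf x$ or $\mathbf x'$, so its mass is at least 1. ■

**Theorem 4.5** *If $\kappa^2>8D^2$, then for every $\theta\in(0,1/2]$,*

$$(D+2)K+D+1\ \le\ N\ \le\ \frac{(D+2)K}{(1-\theta)^2}+O\Big(\frac{D^3}\theta\log\frac{D\kappa}\theta\Big).$$

*In particular, $N/K\to D+2$ as $K\to\infty$.*

**Proof** *Lower bound.* Take the risks of Lemma 4.3 with $m=D$, and add $R_{D+1}=\max_j\langle\mathbf v_j,\cdot\rangle$, whose objective is minimized at $\mathbf 0$. The $D+2$ minimizers are at least $1/D$ apart. By strong convexity, an $\epsilon$-optimal point is within $\sqrt{2\epsilon}<1/(2D)$ of the minimizer. So the algorithm cannot stop while two of these risks each explain all but $K$ of the answers.

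Give standard answers until the first call that would make every index occur at least $K+1$ times. Before that call, $R_{D+1}$ and some other risk remain possible. Its number is at least $(D+1)(K+1)$. Let $i$ be its index, and answer correctly for $R_i$ from this call on. Then $R_i$ remains possible forever, and $R_{D+1}$ remains possible through $K$ such answers. Hence $N\ge(D+1)(K+1)+K$.

*Upper bound.* As in the classical liar game (Spencer and Winkler, 1992), a weighting stage leaves a short list of candidates, and a second stage separates them.

Set $\Delta=\epsilon^2/400$, define $\rho$ by the relation in Lemma 4.5, and let $\delta=\rho^2/4$. Fix a $\delta$-net $\mathcal N\subset B$ with at most $(3/\delta)^D$ points. Call $t$ *charges* $\mathbf u\in\mathcal N$ if $q_t(\mathbf u)>2\delta$. A point is *alive* while it has at most $K$ charges.

The function $q_t$ is 2-Lipschitz on $B$, and correct answers have $q_t(\mathbf w^*)\le0$. Thus a net point $\mathbf u^*$ nearest to $\mathbf w^*$ stays alive. By (2), a call charges every net point with $\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle\ge0$ and $\|\mathbf u-\mathbf w_t\|>\rho$.

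*First stage.* This stage lasts while there are $D+2$ alive points at pairwise distances greater than $2\Delta$. A *tuple* is a set of $D+2$ net points, alive or not, at pairwise distances greater than $\Delta$. Give it weight $e^{-\zeta k}$, where $k$ is its total number of charges and $\zeta=\theta/(D+2)$.

Let $\nu(\mathbf u)$ be the probability that a tuple drawn according to these weights contains $\mathbf u$. This measure satisfies the hypotheses of Lemma 4.5. Query the point that the lemma provides.

Whatever the answer, the random tuple receives at least $1-\theta$ new charges in expectation. Since $e^{-x}\le1-(1-\theta)x$ on $[0,\theta]$, the total weight is multiplied by at most $e^{-(1-\theta)^2\zeta}$. After $T_1$ calls, every tuple therefore has at least

$$(1-\theta)^2T_1-\Lambda\quad\text{charges},\qquad\Lambda=\frac{(D+2)^2}\theta\log|\mathcal N|. \tag{7}$$

In particular the stage ends. Let $T_1$ be its length.

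*Second stage.* Partition the alive points into cells. Pick a remaining point with the fewest charges as a representative, remove all remaining points within $2\Delta$ of it as its cell, and repeat. This produces $n\le D+1$ cells, whose representatives have $k_1,\dots,k_n$ charges.

While two cells containing alive points have representatives more than $7\sqrt\Delta$ apart, query the midpoint of these representatives. One of them has $\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle\ge0$, hence $q_t(\mathbf u)>6\Delta$. Throughout its cell $q_t>2\Delta\ge2\delta$, so the whole cell is charged. The length of this stage thus satisfies

$$T_2\le n(K+1)-\sum_ik_i. \tag{8}$$

Return the representative of any cell that still contains an alive point. Since $\mathbf u^*$ is alive, the output is within $7\sqrt\Delta+2\Delta+\delta\le\epsilon/2$ of $\mathbf w^*$. It is $\epsilon$-optimal because $f$ is 2-Lipschitz on $B$.

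*Counting.* If $T_1=0$, then (8) suffices. Otherwise, before the last call of the first stage there were $D+2$ alive points more than $2\Delta$ apart. Each has at most $K+1$ charges at the end of that stage, and each representative is within $\Delta$ of at most one of them. So $D+2-n$ of these points complete the representatives to a tuple. By (7),

$$(1-\theta)^2T_1-\Lambda\le\sum_ik_i+(D+2-n)(K+1).$$

Adding (8) gives $(1-\theta)^2(T_1+T_2)\le(D+2)(K+1)+\Lambda$, which proves the bound. ■

Suppose that at most $\alpha T$ answers are corrupted in a run of $T$ calls. If $\alpha<1/(D+2)$, Theorem 4.5 gives a deterministic algorithm whose error decreases exponentially in $T$. If $\alpha>1/(D+2)$ and $T$ is large, no deterministic algorithm guarantees an error below $G^2/(8\lambda D^2)$, in the original units.

### 4.6 Extension to a Polynomial Time Variant

Algorithm 1 does not require exact integration. Take $X=B$ and, with the notation of Lemma 4.2, let $P_t=\{Y\in C:F_t(Y)\le1\}$. This convex body has an explicit membership test and satisfies $2^{1-t}P_1\subset P_t\subset P_1$. By homogeneity, the probability $p$ in (3) is the fraction of $P_t$ lying in $\{\ell>0\}$.

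A convex body with a membership test and known inner and outer balls can be sampled almost uniformly, in time polynomial in the dimension and in the logarithm of the ratio of the radii. With high probability, every halfspace containing the mean of polynomially many samples holds at least a quarter of the volume (Bertsimas and Vempala, 2004; Lovász and Vempala, 2007). If $(\mathbf y,s)$ is such a mean for $P_t$, querying $\mathbf w_t=\mathbf y/s$ gives $p\ge1/4$.

The number $h_t$ is the maximum of a linear function on $P_t$. A quarter of $P_t$ lies in the slab $0\le\ell\le1$, so $h_t/\|\mathbf g_t\|\ge\exp(-\mathrm{poly}(D,t))$. The ellipsoid method therefore finds a number in $[h_t,2h_t]$ in polynomial time. Using this number replaces $\eta$ by a value in $[\eta/2,\eta]$.

By (3), Theorems 4.1 and 4.2 then hold for $X=B$ with high probability, with the constant $e$ replaced by 8. Each iteration uses a number of arithmetic operations polynomial in $D$, $t$ and the inverse of the failure probability.

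The same variant learns a linear classifier online. Suppose that examples satisfy $\|\mathbf x\|\le1$, and that some $\mathbf u\in B$ has $y\langle\mathbf u,\mathbf x\rangle\ge\gamma$ on all but $K$ of them, where $\gamma\in(0,1]$. Predict with $\mathbf w_t$, and after each mistake update with $\mathbf g_t=-y\mathbf x$. Taking $\eta=1$ and $A=(1-\frac\gamma2)\mathbf u+\frac\gamma2B$ in Theorem 4.1 bounds the number of mistakes, with high probability, by

$$16\big[(D+1)K+D\log(2/\gamma)\big].$$

The cost of a mislabeled example is thus independent of the margin, whereas the Perceptron's bound is $O(\gamma^{-2}+K/\gamma)$.

## References

E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 51(4), 2004.

G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory*, 63(7), 2017.

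T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non convex risks: Additional material to the JMLR paper. Internal report, LIP6, UPMC, 2012.

M. Gösgens and B. P. G. Van Parys. Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072, 2025.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 6, 1965.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.*, 108(2), 1994.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30(3), 2007.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 12(3), 1965.

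R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *COLT*, 2022.

R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21, 1946.

R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *J. Comput. System Sci.*, 20(3), 1980.

J. Spencer and P. Winkler. Three thresholds for a liar. *Combin. Probab. Comput.*, 1(1), 1992.

C. H. Teo, Q. V. Le, A. Smola, and S. V. N. Vishwanathan. A scalable modular convex solver for regularized risk minimization. In *KDD*, 2007.
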